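\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newenvironment{cproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ratio}{ratio}

\title{Nearly tight bounds on sparse outer approximations\\ of symmetric polytopes under affine reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

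\begin{document}
\maketitle

\begin{abstract}
Dey, Iroume and Molinaro~\cite{DIM} exhibited a polytope that sparse valid inequalities approximate poorly after every rotation. We allow every invertible affine change of variables, together with a budget of dense inequalities, and measure the error by the worst ratio of optimal values. For large $n$ we construct a centrally symmetric polytope in $\R^n$, with polynomially many facets, such that for all $k\le n/2$ and $d\le n$ and in every coordinate system, all $k$-sparse valid inequalities plus any $d$ other valid inequalities lose a factor of order at least
$$\frac{1}{(\log n)^{5/3}}\cdot\frac{n}{\sqrt{d+n^{2/3}k^{1/3}}}.$$
Conversely, for every centrally symmetric polytope, suitable coordinates and $d$ suitable inequalities achieve the factor $4n/\sqrt{d+n^{2/3}k^{1/3}}$. So without dense inequalities, and for $k\le n/2$, the worst-case factor is $n^{2/3}k^{-1/6}$ up to logarithms. The case $k=1$, $d=0$ is the Banach--Mazur distance to the cube, whose exponent was determined recently.
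\end{abstract}

\section{Introduction}

The paper~\cite{DIM} examined how robust the limitations of sparse cutting-planes are. It builds on~\cite{DMW}, where a polytope is compared with the intersection of its valid inequalities that have at most $k$ non-zero coefficients. Two of the results in~\cite{DIM} concern the polytope $\{x\in[-1,1]^n:\|x\|_1\le n/2\}$. For $k\le n/200^3$, it remains at Hausdorff distance $\Omega(\sqrt n)$ from its sparse approximation after every rotation. For $k\le n/100$ and in the original coordinates, the same holds after adding $\exp(n/600^2)$ dense inequalities.

The motivation for studying rotations in~\cite{DIM} is that a reformulation might make sparse cuts much stronger. However, a reformulation can use any invertible affine map. Moreover, the example above is easy in relative terms, since variable bounds alone approximate every linear objective within a factor of $2$. Under general affine maps it is the relative error that is meaningful, because scaling makes the Hausdorff distance arbitrarily small. This leads to the following questions about centrally symmetric polytopes:

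\begin{enumerate}
\item Are there polytopes for which $k$-sparse inequalities lose a large factor in \emph{every} coordinate system, even if $k$ is as large as $n/2$?
\item How many dense inequalities have to be added before this factor improves?
\item What factor can a well-chosen change of variables always guarantee?
\end{enumerate}

We answer these questions up to logarithmic factors, for $k\le n/2$ and budgets of at most $n$ dense inequalities. The worst-case factor is $n^{2/3}k^{-1/6}$. It starts to improve when the budget $d$ reaches $n^{2/3}k^{1/3}$, and from there on it is $n/\sqrt d$.

The closest earlier work concerns $k=1$ and $d=0$. The approximation is then a box, and the best factor is the Banach--Mazur distance to the cube. Szarek~\cite{Sza} and Tikhomirov~\cite{Tik} proved lower bounds for this distance using random polytopes of the type introduced by Gluskin~\cite{Glu}. Recently Friedland, Naor and Youssef~\cite{FNY} proved the upper bound $2n^{2/3}$, and Friedland~\cite{Fri} proved the worst-case lower bound $\Omega(n^{2/3}/(\log n)^{5/6})$. We claim no new bound in that case, where our power of the logarithm is worse. For $k\ge2$ and $d=0$, \cite{FNY} and John's theorem give the upper bound $\min\{2n^{2/3},n/\sqrt k\}$, and we know of no earlier lower bound of order larger than $\sqrt n$. Lower bounds for the cube do not apply, since the approximation is now an intersection of $\binom nk$ cylinders, each of which may have many facets.

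Section~\ref{sec:prelim} sets up the notation and the example, and Section~\ref{sec:main} states the theorems. The lower bound is proved in Sections~\ref{sec:trace} and~\ref{sec:lower}, and the upper bound in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\B$ for the Euclidean unit ball. For a matrix $X$, the submatrix with the columns indexed by $I$ is $X_I$, and $\vol^2(X)=\det(X^\top X)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

As in~\cite{DIM}, an inequality is \emph{$k$-sparse} if it has at most $k$ non-zero coefficients. If $\cD$ is a set of valid inequalities for $P$, then $P^{k,\cD}$ is the set defined by $\cD$ and all $k$-sparse valid inequalities for $P$. We call a polytope $P$ \emph{symmetric} if it is full-dimensional and $P=-P$. For a compact convex set $P'\supseteq P$ we then put
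$$\ratio(P,P')=\min\{\lambda:P'\subseteq\lambda P\}=\max_{y\ne0}\frac{\max_{x\in P'}y^\top x}{\max_{x\in P}y^\top x}.$$
The quantity we study is
$$\rho_{k,d}(P)=\inf_{T,\cD}\ \ratio\big(TP,(TP)^{k,\cD}\big),$$
where $T$ ranges over invertible linear maps and $\cD$ over sets of at most $d$ valid inequalities for $TP$. Translations do not affect sparsity, so this covers all affine reformulations, with the ratio measured from the center.

It is convenient to work with the polar $K=P^\circ=\{y:y^\top x\le1\ \forall x\in P\}$. For an invertible matrix $F$, let $\cS_k(F)$ be the set of vectors $y$ such that $Fy$ has at most $k$ non-zero entries. It is the union of the $\binom nk$ subspaces spanned by $k$ columns of $F^{-1}$.

\begin{lemma}\label{lem:dual}
For a symmetric polytope $P$ with polar $K$, $\rho_{k,d}(P)$ is the infimum of the numbers $\lambda$ for which there are an invertible $F$ and a set $D\subseteq K$ with $|D|\le d$ such that
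\begin{equation}\label{eq:dual}
K\subseteq\lambda\conv\big((K\cap\cS_k(F))\cup D\big).
\end{equation}
\end{lemma}

\begin{proof}
Up to scaling, the non-trivial valid inequalities for $P$ are $y^\top x\le1$ with $y\in K$. In the variables $Tx$, such an inequality has coefficient vector $Fy$, where $F=(T^\top)^{-1}$. Hence $T^{-1}((TP)^{k,\cD})$ is the polar of $(K\cap\cS_k(F))\cup D$, where $D$ corresponds to $\cD$. Now take polars.
\end{proof}

\subsection{Gaussian polytopes}

In the lower bound, $n$ is sufficiently large and
$$N=n^6,\qquad M=14n,\qquad L=\lceil\log_2n\rceil.$$
Let $G$ be an $n\times N$ matrix of independent centered Gaussians of variance $1/n$, with columns $g_1,\dots,g_N$. Our example is the polar of a Gluskin polytope:
$$P_G=\{x\in\R^n:|g_i^\top x|\le1\ \ \forall i\in[N]\},\qquad K_G=P_G^\circ=\{Ga:\|a\|_1\le1\}.$$

Call $G$ \emph{regular} if any $n$ of its columns are linearly independent, $GG^\top\succeq\frac N{2n}\Id$, and $\|G_J\|\le1+6\sqrt{|J|L/n}$ for all $J\subseteq[N]$. In particular $\|g_i\|\le2$ for all $i$. By \cite[Theorem II.13]{DS}, each of the events $\|G_J\|>1+\sqrt{|J|/n}+s$ and $\sigma_{\min}(G)<\sqrt{N/n}-1-s$ has probability at most $e^{-ns^2/2}$. A union bound shows that $G$ is regular with probability $1-o(1)$.

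For a given $k$ and for $I\subseteq[N]$, define
$$\cA=\{a\in\R^N:\|a\|\le1,\ \|a\|_1\le\sqrt k\},\qquad K_{-I}=\conv\{\pm g_j:j\notin I\}.$$
Note that $\cA$ contains the unit ball of $\|\cdot\|_1$.

\begin{lemma}\label{lem:regular}
If $G$ is regular, then:
\begin{enumerate}
\item $\sum_i\phi_ig_ig_i^\top\preceq C(1+sL/n)\Id$ whenever $\phi\in[0,1]^N$ and $\sum_i\phi_i\le s$ for an integer $s$.
\item $\|Ga\|\le C\sqrt{1+kL/n}$ for all $a\in\cA$.
\item $K_{-I}\supseteq\frac1{2\sqrt n}\B$ whenever $|I|\le n^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Part 1, $\phi$ is a convex combination of indicator vectors of sets of size at most $s$. For Part 2, sort the entries of $a$ by absolute value and cut them into blocks of size $k$. The Euclidean norms of the blocks add up to at most $\|a\|+\|a\|_1/\sqrt k\le2$. For Part 3, every unit vector $x$ satisfies $\sum_{j\notin I}(g_j^\top x)^2\ge\frac N{2n}-4n^4\ge\frac N{4n}$, so some term is at least $\frac1{4n}$.
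\end{proof}

\section{Main results}\label{sec:main}

Our first result (Sections~\ref{sec:trace} and~\ref{sec:lower}) says that a single polytope is hard for all changes of variables, all sparsity levels up to $n/2$ and all budgets up to $n$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, with probability tending to $1$ as $n\to\infty$, the following holds for all integers $1\le k\le n/2$ and $0\le d\le n$:
$$\rho_{k,d}(P_G)\ \ge\ \frac{c}{(\log n)^{5/3}}\cdot\frac n{\sqrt{d+n^{2/3}k^{1/3}}}.$$
\end{thm}

The difficulty is that a change of variables has $n^2$ parameters, which is too many for a union bound at the required precision. Our proof uses the fact that the \emph{linear dependencies} among $O(n)$ vectors that are $k$-sparse in some basis are described by only $O(nk)$ parameters, whatever the basis is. We combine this with a second moment bound for determinants under randomized rounding.

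Our second result (Section~\ref{sec:upper}) shows that no symmetric polytope is harder by more than a factor $O((\log n)^{5/3})$.

\begin{thm}\label{thm:upper}
For every symmetric polytope $P\subseteq\R^n$ and all integers $1\le k\le n$ and $0\le d\le n$,
$$\rho_{k,0}(P)\le3\,n^{2/3}k^{-1/6}\qquad\text{and}\qquad\rho_{k,d}(P)\le\frac{4n}{\sqrt{d+n^{2/3}k^{1/3}}}.$$
\end{thm}

The proof chooses coordinates by a variant of the regularized determinant maximization of~\cite{FNY}, and then averages over random supports as in~\cite{DMW}.

Together, the theorems give an exchange rate between sparse and dense inequalities. In the worst case over symmetric polytopes, for $k\le n/2$ and up to logarithms, all $k$-sparse inequalities together achieve the same factor as variable bounds plus $n^{2/3}k^{1/3}$ dense inequalities.

\section{Lower bound on the inverse trace}\label{sec:trace}

Fix $k$ and $d$ as in Theorem~\ref{thm:lower}. Let $R$ be the smallest multiple of $L$ with
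\begin{equation}\label{eq:R}
R\ge d+(n^2kL^4)^{1/3},
\end{equation}
and put $p=R/L$. In this section we show that certain nearly square matrices built from $G$ have a large inverse, even when their coefficients are chosen after seeing $G$. The inverse trace, and the separate treatment of the generators on which the inverse is large, are also central in~\cite{Fri}. There the coefficients are sparsified by a variational argument. Here we round them at random, in the spirit of Maurey's empirical method~\cite{Mau}.

\begin{prop}\label{prop:trace}
Suppose that $R\le n/3$. Let $\cQ$ be a family of at most $\exp(C_0nkL)$ matrices, not depending on $G$, each with $M$ rows and between $n$ and $n+R$ orthonormal columns. Outside an event of probability $e^{-n}$, every regular $G$ has the following property. If $Q\in\cQ$, the columns of $A\in\R^{N\times M}$ lie in $\cA$, and $V=GAQ$ has rank $n$, then
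$$\tr\,(VV^\top)^{-1}\ge\epsilon\,n^2/R.$$
Here $\epsilon>0$ depends only on $C_0$.
\end{prop}

We apply this with an absolute constant $C_0$, and treat it as such. We need the following estimate (the proof is in Appendix A). Its exponent contains $\theta h$ rather than $\theta M$, which is essential for us.

\begin{lemma}\label{lem:det}
Let $Z$ be a random $M\times M$ matrix with independent centered columns $z_1,\dots,z_M$. Suppose that $\E\|z_l\|^2\le\theta$ and $\E Z_{jl}^2\le\omega_j$ for all $j,l$, where $0<\theta\le1/40$. Then for every $M\times(M-h)$ matrix $U$ with orthonormal columns,
$$\E\det\big(U^\top(\Id+Z)(\Id+Z)^\top U\big)\le\exp\Big(22\Big(\theta h+\sum_j\omega_j\Big)\Big).$$
\end{lemma}

The rest of the section proves Proposition~\ref{prop:trace}.

\paragraph{Rounding.} For an integer $u\ge1$ let $\delta=1/(u\sqrt k)$ and
$$\cA_u=\{a'\in\delta\mathbb Z^N:\|a'\|_1\le3ku\delta,\ \|a'\|\le3\},\qquad\text{so that}\quad|\cA_u|\le(2N+1)^{3ku}.$$

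\begin{claim}\label{cl:round}
For every $a\in\cA$ there is a random $a'\in\cA_u$ with $\E a'=a$ and $\Cov(a')\preceq\delta^2\operatorname{diag}(\phi)$, where $\phi\in[0,1]^N$ and $\sum_i\phi_i\le ku$.
\end{claim}

\begin{cproof}
Write $|a_i|=\delta(m_i+\phi_i)$ with $m_i$ an integer and $0\le\phi_i<1$. Then $\sum_i(m_i+\phi_i)\le ku$. Starting from singletons, merge groups of indices for as long as each group can be kept at total $\phi$-mass at most $1$. At the end any two groups have combined mass more than $1$, so there are at most $2ku$ groups. Independently in each group select at most one index, selecting $i$ with probability $\phi_i$. Let $a'_i$ have the sign of $a_i$, and absolute value $\delta(m_i+1)$ if $i$ is selected and $\delta m_i$ otherwise. The mean and covariance are as stated. Moreover $\|a'\|_1\le3ku\delta$ and $\|a'\|\le1+\delta\sqrt{2ku}\le3$.
\end{cproof}

\paragraph{Volumes for rounded matrices.} For a matrix $X$ with $n$ rows, $J\subseteq[N]$ and $0\le h\le n-|J|$, define
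$$W_h(J,X)=\sum_{|I|=n-|J|-h}\vol^2[G_J,X_I].$$
Let the columns of $\Theta$ be an orthonormal basis of the orthogonal complement of the columns of $G_J$. With $e_m$ denoting the sum of the principal $m\times m$ minors,
\begin{equation}\label{eq:W}
W_h(J,X)=\vol^2(G_J)\cdot e_{n-|J|-h}(\Theta^\top XX^\top\Theta).
\end{equation}
In particular, $W_h(J,X)$ depends on $X$ only through $XX^\top$. Put $H_u=nkuL$.

\begin{claim}\label{cl:gauss}
With probability at least $1-e^{-n}$, the following hold for all $u\ge1$ and all $V'=GA'Q$, where $Q\in\cQ$ and $A'$ has its columns in $\cA_u$:
\begin{align}
W_0(J',V')&\le\Big(\frac{C(p^2+H_u)}{pn}\Big)^pW_p(J,V')&&\text{if }J\subseteq J',\ |J'|=|J|+p\le R,\label{eq:g1}\\
W_0(J,V')&\le\Big(\frac{C(R^2+H_u)}{n^2}\Big)^RW_R(J,V')&&\text{if }|J|=R.\label{eq:g2}
\end{align}
\end{claim}

\begin{cproof}
First fix $B_1\in\R^{N\times(n-h)}$ and $B_2\in\R^{N\times h}$, where $h\ge1$ and the columns of $B_2$ have norm at most $12$. We show that with probability at least $1-e^{-s}$,
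\begin{equation}\label{eq:basic}
\det[GB_1,GB_2]^2\le\Big(\frac{C(h^2+s)}{hn}\Big)^h\vol^2(GB_1).
\end{equation}
This is trivial if $[B_1,B_2]$ has dependent columns. Otherwise, by Gram--Schmidt and at the cost of a factor $12^{2h}$, we may assume that the columns of $B_2$ are orthonormal and orthogonal to those of $B_1$. Then $GB_2$ is independent of $GB_1$. So the left-hand side equals $\vol^2(GB_1)\det(\Gamma)^2$, where $\Gamma$ is an $h\times h$ matrix of independent centered Gaussians of variance $1/n$. We have $\det(\Gamma)^2\le(\|\Gamma\|_F^2/h)^h$. Since $\E\exp(n\|\Gamma\|_F^2/4)=2^{h^2/2}$, Markov's inequality gives $n\|\Gamma\|_F^2\le4(h^2+s)$ with probability at least $1-e^{-s}$. This proves~\eqref{eq:basic}.

For each pair $(A',Q)$ choose an orthogonal matrix $O$ such that the columns of $B=A'QO$ have equal norms. This is possible because every symmetric matrix is orthogonally similar to one with constant diagonal. The common norm is at most $\sqrt{9M/n}<12$, and by~\eqref{eq:W} we may replace $V'$ by $GB$. Apply~\eqref{eq:basic} to all $B_1,B_2$ formed from columns of $[\Id_N,B]$. For a given $u$ there are at most $\exp(CH_u)$ choices in total. Taking $s$ to be a large constant times $H_u$, the failure probabilities sum over all choices and all $u$ to at most $e^{-n}$.

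To get~\eqref{eq:g1}, take $GB_1=[G_J,V'_I]$ and $GB_2=G_{J'\setminus J}$, and sum over $I$. To get~\eqref{eq:g2}, take $GB_1=[G_J,V'_{I_1}]$ and $GB_2=V'_{I_2}$, and sum over all disjoint $I_1,I_2$ with $|I_1|=n-2R$ and $|I_2|=R$. Each union $I_1\cup I_2$ occurs $\binom{n-R}R\ge(\frac n{2R})^R$ times. Since $V'$ has at most $n+R$ columns, each $I_1$ occurs at most $\binom{3R}R\le8^R$ times.
\end{cproof}

\paragraph{The effect of rounding.} Fix a regular $G$ that satisfies Claim~\ref{cl:gauss}. From now on expectations refer only to the rounding. Let $V=GAQ$ be as in the proposition and $\Sigma=VV^\top$. Suppose for a contradiction that
$$\tr\Sigma^{-1}<\epsilon n^2/R,$$
where $\epsilon\le1/4$ is a small constant. The constants $C$ below do not depend on $\epsilon$.

Choose sets $\emptyset=J_0\subset J_1\subset\dots\subset J_n$ greedily. To obtain $J_r$, add to $J_{r-1}$ an index $i$ that maximizes the distance from $\Sigma^{-1/2}g_i$ to the span of $\{\Sigma^{-1/2}g_j:j\in J_{r-1}\}$, and let $\tau_r$ be the square of this distance. Then
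$$n^2/R\ge4\tr\Sigma^{-1}\ge\tau_1\ge\tau_2\ge\dots\ge\tau_n>0.$$
Multiplying all vectors by $\Sigma^{-1/2}$ and using~\eqref{eq:W}, we get
\begin{equation}\label{eq:prod}
W_0(J_r,V)=\det\Sigma\cdot\tau_1\cdots\tau_r.
\end{equation}

Given $u$, round the columns of $A$ independently by Claim~\ref{cl:round} to obtain $A'$. Then $V'=GA'Q=V+\Xi Q$, where $\Xi=G(A'-A)$ has independent centered columns $\xi_1,\dots,\xi_M$. Each $\xi_l$ enters $V'$ through a term $\xi_lq_l^\top$ with $q_l$ fixed. Hence $\det[G_J,V'_I]$ is affine in each $\xi_l$, and its mean is $\det[G_J,V_I]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\,W_0(J,V')\ge W_0(J,V).
\end{equation}
The next claim gives a bound in the other direction when the rounding is fine enough.

\begin{claim}\label{cl:moment}
Let $0\le r\le R$, $\tau\ge\max\{\tau_{r+1},n/R\}$ and $u=\lceil40L\tau\rceil$. Then for $p\le h\le R$,
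$$\E\,W_h(J_r,V')\le\Big(\frac{C\epsilon n^2}{Rh}\Big)^hW_0(J_r,V).$$
\end{claim}

\begin{cproof}
Let $m=n-r-h$, and let $\Phi$ be an $n\times m$ matrix of rank $m$ with $\Phi^\top G_{J_r}=0$. We first show that
\begin{equation}\label{eq:minor}
\E\det(\Phi^\top V'V'^\top\Phi)\le e^{Cp}\det(\Phi^\top\Sigma\Phi).
\end{equation}
We may normalize so that $\Phi^\top\Sigma\Phi=\Id$. Then $U_1=QV^\top\Phi$ has orthonormal columns, which lie in the column space of $Q$. Let the columns of $U_2$ be an orthonormal basis of the orthogonal complement of that space. Put $U=[U_1,U_2]$ and $Z=U_1\Phi^\top\Xi$. The matrix $[Q,U_2]$ is orthogonal, and
$$U^\top(\Id+Z)[Q,U_2]=\begin{pmatrix}\Phi^\top V'&*\\0&\Id\end{pmatrix}.$$
So the determinant in Lemma~\ref{lem:det} equals $\det(\Phi^\top V'V'^\top\Phi)$. The number of columns of $U$ is at least $m+M-(n+R)\ge M-3R$.

We check the hypotheses of the lemma. The columns of $\Sigma^{1/2}\Phi$ are orthonormal and orthogonal to $\Sigma^{-1/2}g_j$ for $j\in J_r$. Hence $\|\Phi^\top g_i\|^2\le\tau_{r+1}$ for all $i$, and $\|\Phi\|_F^2\le\tr\Sigma^{-1}$. By Claim~\ref{cl:round},
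$$\E\|z_l\|^2\le\delta^2ku\,\tau_{r+1}=\frac{\tau_{r+1}}u\le\frac1{40L}=:\theta.$$
By Part 1 of Lemma~\ref{lem:regular}, $\Cov(\xi_l)\preceq\sigma^2\Id$ with $\sigma^2=C(\frac1{ku^2}+\frac L{un})$. So we can take $\omega_j$ to be $\sigma^2$ times the squared norm of row $j$ of $U_1\Phi^\top$. Since $u\ge Ln/R$,
$$\sum_j\omega_j=\sigma^2\|\Phi\|_F^2\le C\Big(\frac{R^2}{L^2n^2}+\frac R{n^2}\Big)\frac{n^2}R\le Cp.$$
Also $3R\theta\le p$, so Lemma~\ref{lem:det} gives~\eqref{eq:minor}.

Now let $\Theta$ be as in~\eqref{eq:W} for $J=J_r$, and sum~\eqref{eq:minor} over all $\Phi$ consisting of $m$ columns of $\Theta$. This gives $\E W_h(J_r,V')\le e^{Cp}W_h(J_r,V)$. By~\eqref{eq:W} and interlacing of eigenvalues,
$$\frac{W_h(J_r,V)}{W_0(J_r,V)}=e_h\big((\Theta^\top\Sigma\Theta)^{-1}\big)\le\frac{(\tr\Sigma^{-1})^h}{h!}\le\Big(\frac{e\,\epsilon n^2}{Rh}\Big)^h.$$
Since $p\le h$, the claim follows.
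\end{cproof}

At first we only know that $\tau_1\le n^2/R$, which forces a very fine rounding. The next claim lets us pass to coarser and coarser roundings.

\begin{claim}\label{cl:halve}
If $\epsilon$ is small enough, $0\le r\le R-p$ and $\tau\ge\max\{\tau_{r+1},n/R\}$, then $\tau_{r+p+1}\le\tau/2$.
\end{claim}

\begin{cproof}
Take $u=\lceil40L\tau\rceil$, so that $H_u\le41nkL^2\tau$. Using \eqref{eq:prod}, \eqref{eq:jensen}, \eqref{eq:g1} and Claim~\ref{cl:moment} in this order,
$$\tau_{r+p+1}^p\,W_0(J_r,V)\le W_0(J_{r+p},V)\le\E\,W_0(J_{r+p},V')\le\Big(\frac{C(p^2+H_u)}{pn}\cdot\frac{\epsilon n^2}{Rp}\Big)^pW_0(J_r,V).$$
With $p=R/L$ and~\eqref{eq:R}, we obtain
$$\tau_{r+p+1}\le C\epsilon\Big(\frac nR+\frac{n^2kL^4}{R^3}\,\tau\Big)\le2C\epsilon\,\tau,$$
which is at most $\tau/2$ for small $\epsilon$.
\end{cproof}

Since $\tau_1\le2^Ln/R$, applying Claim~\ref{cl:halve} $L$ times yields $\tau_{R+1}\le n/R$. We round one last time, with $\tau=n/R$ and $u=\lceil40L\tau\rceil$. Now $H_u\le41n^2kL^2/R\le41R^2$. By \eqref{eq:jensen}, \eqref{eq:g2} and Claim~\ref{cl:moment} with $r=h=R$,
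$$0<W_0(J_R,V)\le\E\,W_0(J_R,V')\le\Big(\frac{CR^2}{n^2}\cdot\frac{\epsilon n^2}{R^2}\Big)^RW_0(J_R,V).$$
This is impossible when $C\epsilon<1$, and Proposition~\ref{prop:trace} follows.

\section{Sparse approximation of linear images of a polytope}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We keep $R$ as in~\eqref{eq:R}, but no longer assume that $R\le n/3$. We use the following theorem on spectral sparsification.

\begin{thm}[\cite{BSS}]\label{thm:bss}
For any finite family of vectors $v_j\in\R^m$ there are weights $s_j\ge0$, at most $4m$ of them non-zero, such that $\sum_jv_jv_j^\top\preceq\sum_js_jv_jv_j^\top\preceq9\sum_jv_jv_j^\top$.
\end{thm}

We also have to discretize families of subspaces without any assumption on condition numbers (the proof is in Appendix B).

\begin{lemma}\label{lem:net}
Let $Z_1(x),\dots,Z_q(x)$ be matrices with at most $M$ rows, in which each entry is either $0$ or one of the variables $x_1,\dots,x_v$. Consider the set of $x\in\R^v$ for which every $Z_j(x)$ has independent columns. This set can be partitioned into at most $\exp(Cv\log(nq))$ classes such that, within a class, the orthogonal projection onto the column space of each $Z_j(x)$ varies by at most $n^{-3}$ in operator norm.
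\end{lemma}

\subsection{A matrix that is small on the sparse inequalities}

For an invertible $F$ and $D\subseteq K_G$, let $\cT(F,D)=(G\cA\cap\cS_{2k}(F))\cup D$. Note that $\cT(F,D)\subseteq G\cA$.

\begin{prop}\label{prop:test}
Let $t=c_1n^{3/2}/\sqrt R$, where $c_1\in(0,1]$ is a small absolute constant. Outside an event of probability $e^{-n}$, every regular $G$ has the following property. For all invertible $F$ and all $D\subseteq K_G$ with $|D|\le d$, there is $S\succeq0$ with $\tr S=t$ and $\|Sy\|\le1$ for all $y\in\cT(F,D)$.
\end{prop}

\begin{proof}
If $R>n/3$, then $n+kL\le4R$, and $S=(t/n)\Id$ works by Part 2 of Lemma~\ref{lem:regular}. So assume that $R\le n/3$.

We first define $\cQ$. For each $n'$ with $n\le n'\le n+d$ and each set of at most $2kM$ positions in an $M\times n'$ matrix, apply Lemma~\ref{lem:net} to the matrix with distinct variables in these positions. From each class pick one matrix, and put an orthonormal basis of its column space into $\cQ$. Then $|\cQ|\le\exp(CnkL)$, so we may assume the conclusion of Proposition~\ref{prop:trace} for $\cQ$.

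Now fix $F$ and $D$. The set $\cT=\cT(F,D)$ is compact, contains $0$ and spans $\R^n$. Let $\Sigma$ minimize $\tr\Sigma^{-1}$ over the invertible matrices in $n\conv\{yy^\top:y\in\cT\}$; this is an A-optimal design~\cite{Kie}. Differentiating in the direction $nyy^\top-\Sigma$ gives $n\|\Sigma^{-1}y\|^2\le\tr\Sigma^{-1}$ for all $y\in\cT$. So the matrix $\sqrt{n/\tr\Sigma^{-1}}\,\Sigma^{-1}$ maps $\cT$ into $\B$ and has trace $\sqrt{n\tr\Sigma^{-1}}$. Since we may scale it down, it suffices to show that $\tr\Sigma^{-1}\ge cn^2/R$.

Write $\Sigma=\sum_j\mu_jy_jy_j^\top$ with $y_j\in\cT$, $\mu_j\ge0$ and $\sum_j\mu_j=n$. Apply Theorem~\ref{thm:bss} to the vectors $\sqrt{\mu_j}\,(y_j,1)\in\R^{n+1}$. We get weights $\mu'_j$, at most $4n+4$ of them non-zero, with $\sum_j\mu'_jy_jy_j^\top\succeq\Sigma$ and $\sum_j\mu'_j\le9n$. Take $\lceil\mu'_j\rceil$ copies of each $y_j$ and pad with zeros. This gives an $n\times M$ matrix $Y$ with columns in $\cT$ and $YY^\top\succeq\Sigma$. We can write $Y=GA$ with the columns of $A$ in $\cA$.

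Each column of $Y$ lies in $\cS_{2k}(F)$ or in $D\setminus\cS_{2k}(F)$. Set the columns of the second kind to zero in $FY$, and take a maximal independent set of rows of the result. For each point of $D\setminus\cS_{2k}(F)$ that occurs in $Y$, add the indicator vector of its copies. We obtain at most $n+d$ independent vectors in $\R^M$, with at most $2kM$ non-zero entries in total. Their span contains the row space of $FY$, which is the row space of $Y$. In particular there are at least $n$ of them.

Let $\Pi$ be the orthogonal projection onto this span, so that $Y\Pi=Y$. By construction, some $Q\in\cQ$ has $\|QQ^\top-\Pi\|\le1/2$. Then $V=YQ=GAQ$ satisfies $VV^\top\succeq\frac12YY^\top\succeq\frac12\Sigma$. Proposition~\ref{prop:trace} now gives $\tr\Sigma^{-1}\ge\frac12\tr(VV^\top)^{-1}\ge\epsilon n^2/(2R)$.
\end{proof}

\subsection{Finding a violated inequality}

We will show that for some $i$, the linear function $y\mapsto g_i^\top Sy$ is much larger at $g_i$ than on $(K_G\cap\cS_k(F))\cup D$. To deal with the dependence of $F$, $S$ and $K_G$ on $g_i$, we leave out a large set of generators.

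Let $w(X)=\E\sup_{x\in X}\gamma^\top x$ be the Gaussian width, where $\gamma$ is a standard Gaussian vector. We use the following standard facts (see~\cite{LT,Pis}).
\begin{itemize}
\item If $X\subseteq\B$, then $\Pr(\sup_{x\in X}\gamma^\top x>w(X)+s)\le e^{-s^2/2}$.
\item If $X_1,\dots,X_q\subseteq\B$, then $w(\bigcup_jX_j)\le\max_jw(X_j)+\sqrt{2\log q}$.
\item (Sudakov--Fernique) A $1$-Lipschitz image of $X$ has width at most $w(X)$.
\item (Urysohn) A compact convex set $X\subseteq\R^m$ has volume at most $(Cw(X)/m)^m$.
\end{itemize}

Let $\nu=\lfloor n^4/100\rfloor$. Fix $I\subseteq[N]$ with $|I|=\nu$, and condition on the vectors $g_j$ with $j\notin I$, assuming that they have norm at most $2$. Call a triple $(F,S,b)$ \emph{admissible for $I$} if $F$ is invertible, $S\succeq0$, $\tr S=t$, $b=(b_1,\dots,b_d)\in\B^d$, and
\begin{equation}\label{eq:adm}
\|SGa\|\le1\quad\text{for all $a\in\cA$ that vanish on $I$ and satisfy }Ga\in\cS_{2k}(F).
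\end{equation}
This notion does not involve the vectors $g_i$ with $i\in I$.

Apply Lemma~\ref{lem:net} to the $\binom nk\le2^n$ submatrices formed by $k$ columns of $F^{-1}$, and use a grid for $S$ and $b$ (note that $\|S\|\le n^{3/2}$). This partitions the admissible triples into at most $\exp(Cn^3)$ classes. Within a class, $S$, each $b_j$, and the projection onto each subspace of $\cS_k(F)$ vary by at most $n^{-3}$. Pick a representative from each class.

Let $\alpha=C_1\sqrt{L/n}$ for a large constant $C_1$. Call $g\in\R^n$ \emph{good} for a representative $(F',S',b')$ if
\begin{enumerate}
\item[(i)] $\alpha g\notin\cS_k(F')+2K_{-I}$, and
\item[(ii)] $g^\top x\le\alpha$ for all $x$ in $X:=S'(K_{-I}\cap\cS_k(F'))\cup\{b'_1,\dots,b'_d\}$.
\end{enumerate}

\begin{claim}\label{cl:good}
For each representative and each $i\in I$, the vector $g_i$ is good with probability at least $1-N^{-2}$.
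\end{claim}

\begin{cproof}
For (i), fix one of the subspaces of $\cS_k(F')$ and project onto its orthogonal complement, which has dimension $m=n-k\ge n/2$. The projection of $2K_{-I}$ has width at most $C\sqrt L$, hence volume at most $(C\sqrt L/n)^m$. The projection of $\alpha g_i$ has density at most $(\sqrt n/\alpha)^m$. So it lies in the projection of $2K_{-I}$ with probability at most $(C/C_1)^m\le4^{-n}$. Summing over the subspaces, (i) fails with probability at most $2^{-n}$.

For (ii), we have $X\subseteq\B$ by~\eqref{eq:adm}. It suffices to show that $w(X)\le C\sqrt L$, since then (ii) fails with probability at most $N^{-3}$ for large $C_1$. Let $\mathcal C$ be the set of $a\in\R^N$ that vanish on $I$ and satisfy $\|a\|_1\le1$ and $Ga\in\cS_k(F')$. For $a,\tilde a\in\mathcal C$ we have $G(a-\tilde a)\in\cS_{2k}(F')$, so~\eqref{eq:adm} gives
$$\|S'G(a-\tilde a)\|\le\max\{\|a-\tilde a\|,\,2/\sqrt k\}.$$
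Let $\mathcal N$ be a maximal subset of $\mathcal C$ with pairwise distances at least $2/\sqrt k$. The map $S'G$ is $1$-Lipschitz on $\mathcal N$, so $w(S'G\mathcal N)\le w(\mathcal N)\le\sqrt{2\log(2N)}$. By maximality,
$$S'G\mathcal C\subseteq S'G\mathcal N+\tfrac2{\sqrt k}\big(\B\cap S'\cS_{2k}(F')\big).$$
The set $\B\cap S'\cS_{2k}(F')$ is a union of at most $n^{2k}$ unit balls of dimension at most $2k$, so its width is at most $C\sqrt{kL}$. Thus $w(S'G\mathcal C)\le C\sqrt L$. Adding the $d\le n$ points $b'_j$ changes only the constant.
\end{cproof}

The vectors $g_i$, $i\in I$, are independent. Taking a union bound over the representatives and over $I$, we conclude that outside an event of probability at most
$$N^\nu\exp(Cn^3)\,N^{-2\nu}\le e^{-n},$$
every regular $G$ has the following property: for every $I$ of size $\nu$ and every representative, some $g_i$ with $i\in I$ is good.

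\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With probability $1-o(1)$, $G$ is regular and has both this property and that of Proposition~\ref{prop:test} for all pairs $(k,d)$. Fix such a $G$. Suppose that~\eqref{eq:dual} holds for $K=K_G$ and some $\lambda,F,D$, and take $S$ from Proposition~\ref{prop:test}.

By regularity, the numbers $g_i^\top Sg_i$ are at most $4t$ and have average at least $t/(2n)$. So at least $N/(16n)$ of them are at least $t/(4n)$. For each such $i$, \eqref{eq:dual} provides $y_i\in(K_G\cap\cS_k(F))\cup D$ with
\begin{equation}\label{eq:large}
g_i^\top Sy_i\ge\frac t{4n\lambda}.
\end{equation}
By Carath\'eodory's theorem, write each $y_i$ as a convex combination of at most $n+1$ of the vectors $\pm g_j$. Join two distinct such indices $i,j$ if $g_j$ is used for $y_i$ or $g_i$ is used for $y_j$. This graph has average degree at most $2n+2$. Since $N/(16n(2n+3))\ge\nu$, Tur\'an's theorem gives an independent set $I$ of size $\nu$.

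Let $b$ list the vectors $Sz$, $z\in D$, padded with zeros. Then $(F,S,b)$ is admissible for $I$. Let $(F',S',b')$ be its representative, and choose $i\in I$ such that $g_i$ is good. We show that
\begin{equation}\label{eq:small}
g_i^\top Sy_i\le CL/\sqrt n.
\end{equation}
If $y_i\in D$, then (ii) gives $g_i^\top Sy_i\le\alpha+2n^{-3}$, as required.

Otherwise $y_i\in\cS_k(F)$, and there is $y'\in\cS_k(F')$ with $\|y'-y_i\|\le2n^{-3}$. Since $I$ is independent, $y_i\in\eta g_i+K_{-I}$ for some $\eta\in\R$. By Part 3 of Lemma~\ref{lem:regular}, $y'\in\eta g_i+2K_{-I}$. The set $\cS_k(F')+2K_{-I}$ therefore contains $\eta g_i$. This set is closed under multiplication by numbers in $[-1,1]$, so (i) forces $|\eta|<\alpha$. Using Part 3 of Lemma~\ref{lem:regular} again, we get $y'\in C\sqrt L\,K_{-I}$. Then (ii) gives $g_i^\top S'y'\le C\sqrt L\,\alpha$. Since $\|Sy_i-S'y'\|\le4n^{-3/2}$, this proves~\eqref{eq:small}.

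Comparing \eqref{eq:large} and \eqref{eq:small}, we obtain
$$\lambda\ge\frac{ct}{L\sqrt n}=\frac{c\,c_1n}{L\sqrt R}.$$
Finally $R\le2L^{4/3}(d+n^{2/3}k^{1/3})$, and Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\section{Upper bounds by a change of variables}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. Let $K=P^\circ$, and let $\|y\|_K=\max_{x\in P}x^\top y$ be the norm with unit ball $K$. Both parts of the proof use the identity
\begin{equation}\label{eq:swap}
\det(\Id-vv^\top+yy^\top)=(1-\|v\|^2)(1+\|y\|^2)+(v^\top y)^2.
\end{equation}

\paragraph{Sparse inequalities.} Put $\beta=n^{1/6}k^{1/3}$. Let $\mathcal H$ be the compact convex set of matrices $H\succeq0$ with $x^\top Hx\le\beta^2$ for all $x\in P$. It contains $\beta^2yy^\top$ for every $y\in K$, and every $H\in\mathcal H$ satisfies $\|H^{1/2}z\|_K\le\beta\|z\|$ for all $z$.

Following the idea of~\cite{FNY}, maximize $\det(VV^\top+H)$ over $H\in\mathcal H$ and over $n\times n$ matrices $V$ with columns $v_i\in K$. Replacing $(K,V,H)$ by $(\Gamma K,\Gamma V,\Gamma H\Gamma^\top)$ for an invertible $\Gamma$ preserves both optimality and $\rho_{k,0}$. So we may assume that $VV^\top+H=\Id$ and, by the polar decomposition, that $V=(\Id-H)^{1/2}$. Let $\tau=\max_{y\in K}\|y\|^2$.

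\begin{claim}\label{cl:upper}
We have $H_{ii}\le1/\tau$ for all $i$, and $\beta^2\tau\le\min\{n/\tau,n\}$. Moreover, $\|z\|_K\le\|z\|_1+\beta\sqrt{z^\top Hz}$ for all $z\in\R^n$.
\end{claim}

\begin{cproof}
Take $y\in K$ with $\|y\|^2=\tau$. Replacing $v_i$ by $y$ does not increase the determinant. Since $1-\|v_i\|^2=H_{ii}$, identity~\eqref{eq:swap} gives $H_{ii}(1+\tau)\le1$. Moving $H$ towards $\beta^2yy^\top$ does not increase the determinant either, so $\beta^2\tau\le\tr H\le n/(1+\tau)$. For the last statement, write $z=Vz+H^{1/2}(\Id+V)^{-1}H^{1/2}z$ and use $\|Vz\|_K\le\|z\|_1$.
\end{cproof}

Take any $y\in K$. Let $z$ be obtained from $y$ by keeping a uniformly random set of $k$ coordinates and setting the others to zero. Then $y=\frac nk\E z$, and
$$\E\,z^\top Hz\le\frac kn\sum_iH_{ii}y_i^2+\frac{k^2}{n^2}\,y^\top Hy\le\frac kn+\frac{k^2}{n^2}\,\tau.$$
Hence $y\in\lambda\conv(K\cap\cS_k(\Id))$ for $\lambda=\frac nk\E\|z\|_K$. By Claim~\ref{cl:upper},
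$$\lambda\le\sqrt{n\tau}+\beta\sqrt{n/k}+\beta\sqrt\tau\le\frac{n^{3/4}}{\sqrt\beta}+\beta\sqrt{n/k}+\sqrt n\le3n^{2/3}k^{-1/6}.$$
With Lemma~\ref{lem:dual}, this proves the first bound.

\paragraph{Dense inequalities.} Here we use the standard exchange argument for D-optimal designs (see for instance~\cite{MSTX}). Let $q=\lfloor d/2\rfloor$. Choose $v_1,\dots,v_{n+q}\in K$ maximizing $\det\sum_iv_iv_i^\top$, and normalize so that $\sum_iv_iv_i^\top=\Id$. For $y\in K$ and $v=v_i$, the expression~\eqref{eq:swap} is at most $1$. Summing over $i$ gives $q(1+\|y\|^2)+\|y\|^2\le n+q$, that is, $\|y\|^2\le n/(q+1)$. Therefore $y=\sum_i(v_i^\top y)v_i$ with
$$\Big(\sum_i|v_i^\top y|\Big)^2\le\frac{(n+q)n}{q+1}\le\frac{3n^2}{d+1}.$$
Take $n$ independent vectors among the $v_i$ as the columns of $F^{-1}$, and let $D$ consist of the other $v_i$ and their negatives. Lemma~\ref{lem:dual} gives $\rho_{1,d}(P)^2\le3n^2/(d+1)$.

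Since $\rho_{k,d}(P)\le\min\{\rho_{1,d}(P),\rho_{k,0}(P)\}$, we obtain $(d+n^{2/3}k^{1/3})\,\rho_{k,d}(P)^2\le3n^2+9n^2$. The second bound of Theorem~\ref{thm:upper} follows.

\appendix
\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
By continuity we may assume that all $\omega_j$ are positive. Let $\Delta$ be the expectation to be bounded, and complete $U$ to an orthogonal matrix $[U,X]$. By the Cauchy--Binet formula,
$$\Delta=\sum_{|T|=M-h}\E\det[(\Id+Z)_T,X]^2.$$
Expand each determinant by multilinearity, according to the set $I\subseteq T$ of columns taken from $Z$. The columns of $Z$ are independent and centered, so the product of the terms for two different sets $I$ has mean zero. The term for $I$ is, up to sign, the minor of $[Z_I,X]$ on the rows $I\cup([M]\setminus T)$. Writing $m_{I,J}$ for the minor of $[Z_I,X]$ on a set $J$ of $|I|+h$ rows, we get
\begin{equation}\label{eq:expand}
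\Delta=\sum_{I\subseteq[M]}\E\sum_{J\supseteq I}m_{I,J}^2.
\end{equation}

Next we choose weights for the rows. Let $\Lambda_{jl}=\E Z_{jl}^2$, and let $x_j$ be the squared norm of row $j$ of $X$, so that $\sum_jx_j=h$. The column sums of $\Lambda$ are at most $\theta$. Hence the series $v=\sum_{q\ge0}(\Lambda/(2\theta))^q(x+\omega/\theta)$ converges, and
\begin{equation}\label{eq:weights}
v_j\ge x_j+\omega_j/\theta,\qquad\Lambda v\le2\theta v,\qquad\theta\sum_jv_j\le2\Big(\theta h+\sum_j\omega_j\Big).
\end{equation}

Fix $I$, and multiply row $j$ of $[Z_I,X]$ by $\sqrt{1+1/v_j}$ for every $j\in I$. We bound the Gram determinant of the resulting columns from below by the Cauchy--Binet formula and from above by Hadamard's inequality:
$$\prod_{j\in I}\frac1{v_j}\cdot\sum_{J\supseteq I}m_{I,J}^2\le\prod_{l\in I}\Big(\|z_l\|^2+\sum_{j\in I}\frac{Z_{jl}^2}{v_j}\Big)\cdot\prod_{s=1}^h\Big(1+\sum_{j\in I}\frac{X_{js}^2}{v_j}\Big).$$
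The last product is at most $\exp(\sum_{j\in I}x_j/v_j)\le e^{|I|}$. Put $c_{lj}=\Lambda_{jl}v_l/v_j$. By independence of the columns and~\eqref{eq:expand},
\begin{equation}\label{eq:graphs}
\Delta\le\sum_{I\subseteq[M]}\ \prod_{l\in I}e\Big(\theta v_l+\sum_{j\in I}c_{lj}\Big).
\end{equation}
By~\eqref{eq:weights}, we have $c_{lj}\le\theta v_l$ for all $l,j$, and $\sum_lc_{lj}\le2\theta$ for all $j$.

Expanding the products turns~\eqref{eq:graphs} into a sum over directed graphs on subsets of $[M]$. In such a graph each vertex $l$ either is a root, of weight $e\theta v_l$, or has one outgoing arc $l\to j$, of weight $ec_{lj}$ (loops are allowed). Each component either is a tree directed towards a root or contains exactly one cycle. In the second case, delete the outgoing arc of the smallest vertex of the cycle and make that vertex a root. This does not decrease the weight, since $c_{lj}\le\theta v_l$. A rooted tree with $s$ vertices arises from at most $1+s\le2^s$ components. Therefore
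$$\Delta\le\prod_{l\in[M]}(1+2e\theta v_lf_l),$$
where $f_l$ is the sum, over all trees rooted at $l$, of the product of $2ec_{ij}$ over the arcs $i\to j$ of the tree.

We show that $f_j\le2$ for all $j$, by induction on the height of the trees allowed in the sum. For height $0$ the sum is $1$. For the inductive step, decompose a tree into the subtrees attached to its root $j$. This bounds the sum by
$$\prod_l(1+2ec_{lj}\cdot2)\le\exp(8e\theta)\le2.$$
Thus $\Delta\le\exp(4e\theta\sum_lv_l)$. The lemma follows from~\eqref{eq:weights} and $8e<22$.
\end{proof}

\section*{Appendix B}

We use Warren's bound~\cite{War}, in the version that allows zero signs~\cite{PR}: $m$ real polynomials of degree at most $s$ in $v$ variables realize at most $(Csm)^v$ sign vectors in $\{-,0,+\}^m$.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The projection onto the column space of $Z_j$ is $Z_j(Z_j^\top Z_j)^{-1}Z_j^\top$. Each of its entries lies in $[-1,1]$ and has the form $f(x)/g(x)$, where $g=\det(Z_j^\top Z_j)>0$ and both polynomials have degree at most $2M$. Consider the polynomials $f-\zeta g$, for all $j$, all entries, and all integer multiples $\zeta\in[-1,1]$ of $1/(Mn^3)$. There are at most $Cqn^6$ of them. Partition the points $x$ according to the signs of these polynomials. By Warren's bound there are at most $\exp(Cv\log(nq))$ classes. Within a class each entry of each projection varies by at most $1/(Mn^3)$, so the projection varies by at most $n^{-3}$ in operator norm.
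\end{proof}

\end{document}
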